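\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{typearea}
\typearea{12}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\AIC}{\mathrm{AIC}}
\newcommand{\Build}{\textsc{Build}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Piecewise monotone estimation in exponential families:\\ the entire regularization path in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearly isotonic regression estimates a sequence that increases except at a few change-points.
Matsuda and Miyatake showed that, in any one-parameter exponential family, its regularization path is computed by a weighted version of the modified pool adjacent violators algorithm.
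For $n$ observations, the best known running time for the path is $O(n\log n)$, even in the normal case.
In this study, we give a deterministic algorithm that computes the entire path in optimal $O(n)$ time, for arbitrary positive observation weights and with no assumption on ties.
It splits clusters recursively, using a new method for maintaining convex hulls under splits.
We also show that the information criterion can be minimized in linear time up to an arbitrarily small fixed relative change of its penalty, whereas exact minimization needs $\Omega(n\log n)$ algebraic operations.
As an application, the entire path of the one-dimensional fused lasso is obtained in linear time.
\end{abstract}

\section{Introduction}
Monotonicity is among the most common forms of prior knowledge about a sequence of parameters.
For normal means, the maximum likelihood estimate under this constraint is the isotonic regression, which the pool adjacent violators algorithm (PAVA) computes in linear time \citep{rwd88}.
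To allow occasional drops, \cite{tht11} replaced the constraint by a penalty on the total descent.
The resulting estimator is the nearly isotonic regression, and their modified PAVA traces it over all values of the regularization parameter.

\cite{mm21} carried this method over to independent observations $x_1,\dots,x_n$ from one-parameter exponential families
\[
	p_i(x_i\mid\theta_i)=f_i(x_i)\exp(\theta_ix_i-w_i\psi(\theta_i)).
\]
Here $w_i>0$, and $\psi$ is differentiable and strictly convex on an open interval $\Theta$.
With $(a)_+=\max(a,0)$ and $\lambda\ge0$, their estimator is
\begin{equation}\label{est}
	\hat\theta_\lambda=\argmin_{\theta\in\Theta^n}\ \sum_{i=1}^n(w_i\psi(\theta_i)-x_i\theta_i)+\lambda\sum_{i=1}^{n-1}(\theta_i-\theta_{i+1})_+ .
\end{equation}
Their main theorem states that $\psi'(\hat\theta_\lambda)$ is piecewise linear in $\lambda$ and is produced by a weighted modified PAVA, which merges two neighboring clusters at each knot.

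That algorithm takes $O(n^2)$ time as written, and $O(n\log n)$ time if only the merges are recorded and the candidates are kept in a priority queue.
The latter bound is due to \cite{h10} for the closely related fused lasso; see also \cite{tht11} and the comparison of path algorithms in \cite{bfr18}.
To our knowledge it has not been improved for either problem, even for normal observations with equal weights.
Linear time has been known for a \emph{single} value of $\lambda$, by the taut string method \citep{dk01,dk09} or by dynamic programming \citep{j13,ycl23}.

In this study, we show that the whole path of \eqref{est} has the same order of cost as a single fit.
We compute in $O(n)$ worst-case time the value of $\lambda$ at which each pair of neighbors merges, the tree of merges, and the fitted value of each cluster as an explicit function of $\lambda$ (Theorem~\ref{th:main}).
Afterwards, the estimate for any $\lambda$ is returned in time proportional to its number of clusters.
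The modified PAVA cannot achieve this, because it visits the knots in increasing order and therefore sorts them (Proposition~\ref{prop:lower}).
Our algorithm does not sort the knots.
For binomial and Poisson counts of polynomial size, they can also be sorted within the same bound (Corollary~\ref{cor:count}).

We follow the path from large to small $\lambda$, as in the dual path algorithm of \cite{tt11}, and read each split from the convex hull of a part of the cumulative sum diagram.
The difficulty is to keep these hulls up to date.
\cite{hs98} maintain the hulls of a polygonal line under splits at extreme points in $O(n\log^*n)$ total time.
\cite{bbw24} insert or delete an end point of a path in constant time, which gives $O(n\log n)$ for a sequence of splits.
Our main technical result (Lemma~\ref{lem:hull}) is that, for points ordered by abscissa, arbitrary splits cost $O(n)$ in total.

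Throughout, time counts arithmetic operations and comparisons of real numbers, together with the usual operations on integers of $O(\log n)$ bits.
Real inputs are never rounded.

Section~\ref{sec:method} presents the algorithm and treats the selection of $\lambda$.
Section~\ref{sec:example} works through a small example, Section~\ref{sec:fused} applies the result to the fused lasso, and Section~\ref{sec:conclusion} concludes.
The Appendix contains background on convex hulls and the remaining proofs.

\section{Proposed method}\label{sec:method}
\subsection{Estimation algorithm}
As in \cite{mm21}, we work with the expectation parameter.
Let
\begin{equation}\label{ls}
	\hat\eta_\lambda=\argmin_{\eta\in\mathbb R^n}\ \sum_{i=1}^n\Bigl(\frac{w_i}{2}\eta_i^2-x_i\eta_i\Bigr)+\lambda\sum_{i=1}^{n-1}(\eta_i-\eta_{i+1})_+ .
\end{equation}
A \emph{cluster} is a maximal run of equal entries of $\hat\eta_\lambda$, and $K_\lambda$ is the number of clusters.

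For $i=0,\dots,n$, put $W_i=\sum_{j\le i}w_j$, $S_i=\sum_{j\le i}x_j$ and $P_i=(W_i,S_i)$.
Let $m(i,j)$ be the slope of the segment $P_iP_j$.
A \emph{range} is an interval of integers $r=[a,b]$ with $0\le a<b\le n$.
It has length $|r|=b-a$ and \emph{covers} the observations $a+1,\dots,b$.
The upper hull of $r$ is the least concave majorant of $P_a,\dots,P_b$.
Its \emph{vertices} are $a$, $b$ and the indices at which its slope changes; the latter are its \emph{inner} vertices.
Its \emph{edges} are the ranges between consecutive vertices.
The lower hull is defined in the same way from the greatest convex minorant.

Suppose that the ends of $[a,b]$ carry labels $s_a,s_b\in\{0,1\}$.
For $a\le i\le b$, define
\[
	d_i=S_i-S_a-m(a,b)(W_i-W_a),\qquad \rho_i=s_a+(s_b-s_a)\frac{W_i-W_a}{W_b-W_a},
\]
and
\begin{equation}\label{q}
	q_i=\begin{cases} d_i/(1-\rho_i) & (d_i>0),\\ 0 & (d_i=0),\\ -d_i/\rho_i & (d_i<0),\end{cases}
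\end{equation}
where a positive number divided by zero is $\infty$.
These quantities depend on the range, which will be clear from the context.
Note that $d_i>0$ at inner vertices of the upper hull and $d_i<0$ at those of the lower hull.

\begin{algo}\label{alg:main}
	\mbox{}
	\begin{itemize}
		\item Input: $x\in\mathbb R^n$ and $w\in(0,\infty)^n$.
		\item Output: merge times $\tau_1,\dots,\tau_{n-1}\in[0,\infty]$ and a binary tree of ranges with labeled ends.
		\item Set $s_0=s_n=0$ and $\tau_1=\dots=\tau_{n-1}=0$. Let $[0,n]$ be the root.
		\item While the tree has an unprocessed range $[a,b]$, process it as follows.
		\begin{itemize}
			\item If neither hull of $[a,b]$ has an inner vertex, make $[a,b]$ a leaf.
			\item Otherwise, take an inner vertex $k$ of the two hulls with the largest $q_k$.
			Set $\tau_k=q_k$.
			Set $s_k=1$ if $d_k>0$ and $s_k=0$ if $d_k<0$.
			Split $[a,b]$ into the children $[a,k]$ and $[k,b]$.
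		\end{itemize}
	\end{itemize}
\end{algo}

\begin{remark}
	In the taut string picture \citep{dk01}, the cumulative sums of the fit form a string between the diagram $(W_i,S_i)$ and its translate $(W_i,S_i-\lambda)$.
	As $\lambda$ decreases, a straight part of the string touches one of the two boundaries and breaks in two.
	The $q_i$ are the hitting times of \cite{tt11}, written for the present penalty.
	Different ranges do not interact, so they can be processed in any order.
	However, scanning a whole range at every split would take order $n^2$ time on an unbalanced tree.
\end{remark}

We can afford a cost that depends mildly on the shorter child.
Call $\ell=\min(k-a,b-k)$ the \emph{size} of the split of $[a,b]$ at $k$.
In any recursive subdivision of $[0,n]$, the splits of size at least $2^j$ occur at indices that are at least $2^j$ apart from each other and from $0$.
There are thus at most $n/2^j$ of them, and
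\begin{equation}\label{small}
	\sum_{\text{splits}}\log_2^2(2\ell)\le\sum_{j\ge0}\frac{n}{2^j}(j+2)^2=O(n).
\end{equation}
The next lemma supplies the hulls within this budget.
It is proved in Appendix~\ref{app:hull}.

\begin{lemma}\label{lem:hull}
	Let $[0,n]$ be subdivided by an arbitrary sequence of splits, which are revealed one at a time.
	There is a deterministic data structure with the following properties.
	\begin{itemize}
		\item[(a)] Its initialization and all splits together take $O(n)$ time and space.
		\item[(b)] Given a current range $[a,b]$ and $g$ with $a<g\le b$, it returns the edges of the upper and lower hulls of $[a,b]$ that cover $g$ in time $O(\log(2\min(g-a,b-g+1)))$.
	\end{itemize}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{th:main}
	For every $x\in\mathbb R^n$ and $w\in(0,\infty)^n$, Algorithm~\ref{alg:main} can be carried out deterministically in $O(n)$ time and space.
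	Its output has the following properties for every $\lambda\ge0$.
	\begin{itemize}
		\item[(a)] $(\hat\eta_\lambda)_k=(\hat\eta_\lambda)_{k+1}$ if and only if $\lambda\ge\tau_k$.
		\item[(b)] If $a<b$ are consecutive elements of $\{0,n\}\cup\{k:\tau_k>\lambda\}$, then
		\begin{equation}\label{value}
			(\hat\eta_\lambda)_i=\frac{S_b-S_a-\lambda(s_b-s_a)}{W_b-W_a}\qquad(a<i\le b).
		\end{equation}
		The clusters and their values are obtained from the tree in $O(K_\lambda)$ time.
		\item[(c)] The estimator \eqref{est} exists if and only if all entries of $\hat\eta_\lambda$ lie in $\psi'(\Theta)$, and then $(\hat\theta_\lambda)_i=(\psi')^{-1}((\hat\eta_\lambda)_i)$ for all $i$.
	\end{itemize}
	In particular, the knots of the path are the finite positive values among $\tau_1,\dots,\tau_{n-1}$.
\end{theorem}

\begin{proof}
	\emph{Step 1: running time.}
	Consider a range $[a,b]$.
	By Lemma~\ref{lem:hull}(b) with $g=a+1$ and $g=b$, the first and last edges of both hulls are available in constant time.
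	They tell us whether $[a,b]$ is a leaf, which happens exactly when all $d_i$ vanish.
	Suppose that it is not.
	We show that $\max_{a<i<b}q_i$ is attained at an inner vertex, and how to find one.

	Let $(s_a,s_b)=(0,1)$. Then
	\[
		\frac{q_i}{W_b-W_a}=\begin{cases} m(a,b)-m(i,b) & (d_i>0),\\ m(a,b)-m(a,i) & (d_i<0).\end{cases}
	\]
	If some $d_i$ is positive, the first expression is largest at the last inner vertex of the upper hull.
	If some $d_i$ is negative, the second is largest at the first inner vertex of the lower hull.
	Hence $k$ is found in constant time.
	For $(s_a,s_b)=(1,0)$, the two expressions are $m(a,i)-m(a,b)$ and $m(i,b)-m(a,b)$.
	The candidates are then the first inner vertex of the upper hull and the last one of the lower hull.

	Let $(s_a,s_b)=(0,0)$.
	If the lower hull has an inner vertex, we take the first one, for which $q_k=\infty$.
	Otherwise $q_i=d_i\ge0$ for all $i$, and we take the leftmost maximizer $k$ of $d_i$, which is an inner vertex of the upper hull.
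	The upper edge covering $g$ has slope greater than $m(a,b)$ if and only if $g\le k$.
	We apply this test to $g=a+2^j$ and $g=b+1-2^j$ for $j=0,1,\dots$, until $a+2^j>k$ or $b+1-2^j\le k$.
	This stops at the first $j$ with $2^j>\ell$, where $\ell=\min(k-a,b-k)$.
	Bisection among the $2^j\le2\ell$ positions next to the corresponding end then gives $k$.
	There are $O(\log 2\ell)$ queries, each of cost $O(\log2\ell)$.
	The case $(s_a,s_b)=(1,1)$ is the same with the two hulls exchanged.

	The tree has at most $2n-1$ nodes.
	By \eqref{small} and Lemma~\ref{lem:hull}(a), the total time and space are $O(n)$.

	\emph{Step 2: the candidate path.}
	For a node $r=[a,b]$, let $t(r)=\max_{a\le i\le b}q_i$.
	Thus $t(r)=0$ for a leaf, and $t(r)=\tau_k>0$ if $r$ is split at $k$.
	Let $y_{r,\lambda}$ be the affine function whose graph passes through $(W_a,S_a-\lambda s_a)$ and $(W_b,S_b-\lambda s_b)$.
	Its slope is the right-hand side of \eqref{value}, and $S_i-y_{r,\lambda}(W_i)=d_i+\lambda\rho_i$.
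	By \eqref{q}, for $\lambda\ge0$,
	\begin{equation}\label{feasible}
		\lambda\ge t(r)\iff 0\le S_i-y_{r,\lambda}(W_i)\le\lambda\quad\text{for all }a\le i\le b.
	\end{equation}
	If $r$ is split at $k$ and $\lambda=t(r)<\infty$, then $d_k+\lambda\rho_k=\lambda s_k$.
	Therefore
	\begin{equation}\label{same}
		y_{r',\lambda}=y_{r,\lambda}\quad\text{at }\lambda=t(r),\text{ for both children $r'$ of $r$}.
	\end{equation}
	From \eqref{feasible} and \eqref{same} we get $t(r')\le t(r)$, which is trivial if $t(r)=\infty$.

	Call a node \emph{active} at $\lambda$ if $t(r)\le\lambda$ and every proper ancestor has $t>\lambda$.
	Since $t$ does not increase down the tree, the active nodes are exactly the ranges $[a,b]$ in (b).
	A search from the root lists them in time proportional to their number.
	Let $\eta(\lambda)$ be the vector given by the right-hand side of \eqref{value}.
	It is affine between consecutive merge times, and it is continuous by repeated use of \eqref{same}.

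	\emph{Step 3: the signs of the jumps.}
	We first note that $\tau_k=\infty$ implies $s_k=0$.
	Indeed, all ancestors of a node with $t=\infty$ also have $t=\infty$.
	By induction from the root, both ends of such a node have label $0$.
	Then $\rho_k=0$, and $q_k=\infty$ forces $d_k<0$.

	Let $[a,b]$ be split at $k$. We claim that
	\begin{equation}\label{sign}
		D_k(\lambda):=(2s_k-1)(\eta_k(\lambda)-\eta_{k+1}(\lambda))>0\qquad(0\le\lambda<\tau_k).
	\end{equation}
	For such $\lambda$, the active nodes next to $k$ are $[a',k]$ and $[k,b']$ with $a\le a'$ and $b'\le b$.
	Hence $D_k(\lambda)=A-C\lambda$, where
	\[
		A=(2s_k-1)(m(a',k)-m(k,b')),\qquad C=\frac{|s_{a'}-s_k|}{W_k-W_{a'}}+\frac{|s_{b'}-s_k|}{W_{b'}-W_k}\ge0 .
	\]
	We have $A>0$, because $k$ is a vertex of the upper hull of $[a,b]$ if $s_k=1$ and of the lower hull if $s_k=0$.
	As $D_k$ is continuous and nonincreasing on $[0,\tau_k)$, it suffices to check \eqref{sign} on the last affine piece.
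	If $\tau_k<\infty$, then $D_k(\tau_k)=0$, so $D_k(\lambda)=A(1-\lambda/\tau_k)>0$ on that piece.
	If $\tau_k=\infty$, then $s_{a'}=s_k=s_{b'}=0$ on that piece, so $D_k(\lambda)=A>0$.

	\emph{Step 4: optimality.}
	A vector $\eta$ solves \eqref{ls} if and only if
	\begin{equation}\label{kkt}
		w_i\eta_i-x_i+\lambda(\xi_i-\xi_{i-1})=0\qquad(i=1,\dots,n)
	\end{equation}
	for some $\xi_0,\dots,\xi_n\in[0,1]$ such that $\xi_0=\xi_n=0$, $\xi_i=1$ whenever $\eta_i>\eta_{i+1}$, and $\xi_i=0$ whenever $\eta_i<\eta_{i+1}$.
	For $\lambda>0$ and $i$ in an active node $r$, put $\xi_i=(S_i-y_{r,\lambda}(W_i))/\lambda$.
	This equals $s_i$ at the ends of $r$ and lies in $[0,1]$ by \eqref{feasible}.
	Taking differences gives \eqref{kkt} for $\eta(\lambda)$, and \eqref{sign} gives the conditions at the jumps.
	For $\lambda=0$, the active nodes are the leaves, and so $\eta_i(0)=x_i/w_i$.
	Thus $\eta(\lambda)=\hat\eta_\lambda$ for all $\lambda\ge0$.
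	Together with \eqref{sign}, this proves (a) and (b).

	Finally, the optimality condition of \eqref{est} is \eqref{kkt} with $\eta_i=\psi'(\theta_i)$, where the conditions on $\xi_i$ refer to the order of $\theta_i$ and $\theta_{i+1}$.
	As observed by \cite{mm21}, the strictly increasing map $\psi'$ preserves this order.
	This proves (c).
\end{proof}

The running time is optimal, since there are $n$ observations to read and $n-1$ merge times to write.

For the standard families, the theorem reads as follows.
For ${\rm N}(\mu_i,\sigma_i^2)$, the input $(x_i/\sigma_i^2,1/\sigma_i^2)$ gives $\hat\mu_\lambda=\hat\eta_\lambda$.
For the binomial distribution with $N_i$ trials, the input $(x_i,N_i)$ gives the success probabilities.
For the Poisson distribution, the input $(x_i,1)$ gives the means.
For the scaled chi-square distribution, $w_i$ is half the degrees of freedom and the scales are estimated by $\hat\eta_\lambda/2$.
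For count data we obtain a little more.

\begin{corollary}\label{cor:count}
	Suppose that $x_i\ge0$ and $w_i\ge1$ are integers with $S_n,W_n\le n^c$ for a constant $c$.
	Then the exact path, with its knots listed in increasing order, is computed by $O(n)$ operations on integers of $O(\log n)$ bits.
\end{corollary}
\begin{proof}
	Apart from indices and counters, each number used in Algorithm~\ref{alg:main} or in the data structure of Lemma~\ref{lem:hull} is a rational expression of bounded size in the $S_i$ and $W_i$.
	It is therefore a fraction with $O(\log n)$ bits.
	Multiplying the numerator and denominator in \eqref{q} by $W_b-W_a$ shows that a finite $\tau_k$ has numerator at most $S_nW_n$ and denominator at most $W_n$.
	Distinct knots thus differ by at least $W_n^{-2}$.
	Hence they are ordered as the integers $\lfloor W_n^2\tau_k\rfloor\le n^{4c}$, and radix sort in base $n$ takes $O(n)$ time.
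\end{proof}

\subsection{Information criterion}
\cite{mm21} select $\lambda$ by minimizing
\[
	\AIC(\lambda)=-2\sum_{i=1}^n\log p_i(x_i\mid(\hat\theta_\lambda)_i)+2K_\lambda .
\]
Here we examine how much of this step can be done in linear time.
We count an evaluation of $\psi$ or $(\psi')^{-1}$ as one operation, and we assume that every $x_i/w_i$ lies in $\psi'(\Theta)$.
The entries of $\hat\eta_\lambda$ lie between the smallest and largest $x_i/w_i$, because clipping to this interval increases neither term of \eqref{ls}.
Hence $\hat\theta_\lambda$ exists for all $\lambda$.
For binomial and Poisson data, the assumption can be dropped by admitting the degenerate distributions on the boundary; the proof below is unchanged.

\begin{proposition}\label{prop:aic}
	For $0<\varepsilon\le1$, one can find in $O(n/\varepsilon)$ time a value $\hat\lambda$ such that
	\[
		\AIC(\hat\lambda)\le\AIC(\lambda)+2\varepsilon K_\lambda\qquad\text{for all }\lambda\ge0 .
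	\]
\end{proposition}
\begin{proof}
	The likelihood of a cluster $[a,b]$, as a function of its common expectation parameter, is unimodal with mode $m(a,b)$.
	By \eqref{value}, between knots the fitted value stays at this mode or moves away from it as $\lambda$ grows.
	By continuity of the path, the likelihood is nonincreasing in $\lambda$.

	Let $\lambda_{(M)}$ be the $M$th largest of the $n$ numbers $\tau_1,\dots,\tau_{n-1},0$.
	By Theorem~\ref{th:main}(a), $K_\lambda\le M$ if and only if $\lambda\ge\lambda_{(M)}$.
	Consider the positive integers $M_j=\lfloor n(1+\varepsilon)^{-j}\rfloor$, $j=0,1,\dots$, which are found by counting down from $n$.
	Let $\hat\lambda$ minimize $\AIC$ among the finite $\lambda_{(M_j)}$.
	For any $\lambda$, some $j$ satisfies $K_\lambda\le M_j\le(1+\varepsilon)K_\lambda$.
	Then $\lambda_{(M_j)}\le\lambda$, and so
	\[
		\AIC(\lambda_{(M_j)})\le\AIC(\lambda)+2(M_j-K_\lambda)\le\AIC(\lambda)+2\varepsilon K_\lambda .
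	\]

	Selection takes linear time \citep{bfprt73}, so the $M_j$ largest numbers are extracted from the $M_{j-1}$ largest in $O(M_{j-1})$ time.
	Up to a constant, the negative log-likelihood is the sum over clusters of $(W_b-W_a)\psi(\theta)-(S_b-S_a)\theta$, where $\theta$ is the fitted parameter of the cluster.
	At $\lambda_{(M_j)}$ it is evaluated in $O(M_j)$ time by Theorem~\ref{th:main}(b).
	The total time is $O(\sum_jM_j)=O(n/\varepsilon)$.
\end{proof}

For real data, neither the slack $\varepsilon$ nor the lack of order among the knots can be removed.
The following bound holds for algebraic computation trees, and hence in our model of computation.
It is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
	Consider an even number $n$ of normal observations with variance one.
	Listing the knots in increasing order requires $\Omega(n\log n)$ operations in the worst case.
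	So does finding an exact minimizer of $\AIC(\lambda)$ over $\lambda\ge0$.
\end{proposition}

\section{Numerical example}\label{sec:example}
We illustrate Algorithm~\ref{alg:main} on the Poisson counts $x=(2,6,3,5,1,4)$, for which $W_i=i$ and $(S_0,\dots,S_6)=(0,2,8,11,16,17,21)$.
The splits are as follows.
\begin{center}
	\begin{tabular}{ccccc}
		\hline
		$[a,b]$ & $(s_a,s_b)$ & $k$ & $s_k$ & $\tau_k$\\
		\hline
		$[0,6]$ & $(0,0)$ & $1$ & $0$ & $\infty$\\
		$[1,6]$ & $(0,0)$ & $5$ & $0$ & $\infty$\\
		$[1,5]$ & $(0,0)$ & $4$ & $1$ & $11/4$\\
		$[1,4]$ & $(0,1)$ & $2$ & $1$ & $2$\\
		$[2,4]$ & $(1,1)$ & $3$ & $0$ & $1$\\
		\hline
	\end{tabular}
\end{center}
The first two splits give the blocks of the isotonic regression.
For $2\le\lambda<11/4$, formula \eqref{value} yields the clusters $\{1\}$, $\{2,3,4\}$, $\{5\}$, $\{6\}$ with means $2$, $(14-\lambda)/3$, $1+\lambda$, $4$.
The modified PAVA meets the same knots $1$, $2$, $11/4$ from the other direction.

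\section{Application to the fused lasso}\label{sec:fused}
The one-dimensional fused lasso, or total variation denoising, is obtained by replacing $(\theta_i-\theta_{i+1})_+$ in \eqref{est} by $|\theta_i-\theta_{i+1}|$.
The argument for Theorem~\ref{th:main}(c) again reduces it to the weighted least squares problem
\begin{equation}\label{fused}
	\min_{\eta\in\mathbb R^n}\ \sum_{i=1}^n\Bigl(\frac{w_i}{2}\eta_i^2-x_i\eta_i\Bigr)+\lambda\sum_{i=1}^{n-1}|\eta_i-\eta_{i+1}| ;
\end{equation}
see also \cite{dk09}.
The following result improves the $O(n\log n)$ bound of \cite{h10}.

\begin{corollary}\label{cor:fused}
	All merge times of \eqref{fused} can be computed in $O(n)$ time.
	Afterwards, the clusters and their values for any $\lambda$ are obtained in time proportional to their number.
\end{corollary}
\begin{proof}
	Subtracting $w_iS_n/W_n$ from $x_i$ only shifts the solution, so we may assume $\sum_ix_i=0$.
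	Place the $2n$ pairs $(x_1,w_1),\dots,(x_n,w_n),(x_n,w_n),\dots,(x_1,w_1)$ on a cycle.
	Cut the cycle after a position where the partial sum of the $x$-values is smallest.
	The resulting sequence has partial sums $S'_i\ge0$ with $S'_0=S'_{2n}=0$.
	Let $w'$ be its weights, and let $\eta$ be its solution of \eqref{ls} with parameter $2\lambda$.

	By \eqref{kkt}, the sums $Y_i=\sum_{j\le i}w'_j\eta_j$ satisfy $Y_i=S'_i-2\lambda\xi_i$, and $Y_0=Y_{2n}=0$.
	If $\min_iY_i<0$, then the first minimizer $k$ satisfies $\eta_k<0\le\eta_{k+1}$.
	This gives $\xi_k=0$ and $Y_k=S'_k\ge0$, a contradiction.
	Hence $Y_1\ge0$ and $Y_{2n-1}\ge0$, that is, $\eta_{2n}\le0\le\eta_1$.
	So $\eta$ remains the minimizer when the nonnegative term $2\lambda(\eta_{2n}-\eta_1)_+$ is added to the objective.

	Around a cycle, the total descent is half the total variation.
	The new objective is therefore invariant under exchanging the two copies of the data, and so is its unique minimizer.
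	On invariant vectors it equals twice the objective of \eqref{fused}.
	Thus the restriction of $\eta$ to the first copy solves \eqref{fused}.
	Also, $\eta$ has at most $2K+1$ clusters if this solution has $K$.
	The cut does not depend on $\lambda$, so one application of Theorem~\ref{th:main} gives the result.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We showed that the entire regularization path of nearly isotonic regression in a one-parameter exponential family is computable in optimal linear time, and likewise for the fused lasso.
Approximate minimization of the information criterion also takes linear time, while exact minimization does not.

Our results concern worst-case operation counts.
We have not implemented the data structure or optimized its constants, and the modified PAVA with a priority queue may well be faster for moderate $n$.
The method also relies on a simple order and on a common penalty weight for all pairs of neighbors.
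With general penalty weights, clusters can break up as $\lambda$ increases \citep{bfr18}.
That setting and the partially ordered one \citep{m20,p26} are not covered here.

\begin{thebibliography}{99}

\bibitem[Ben-Or(1983)]{b83}
Ben-Or, M. (1983).
Lower bounds for algebraic computation trees.
In {\em Proc. 15th ACM Symposium on Theory of Computing}, 80--86.

\bibitem[Bento et~al.(2018)]{bfr18}
Bento, J., R.~Furmaniak, and S.~Ray (2018).
On the complexity of the weighted fused lasso.
arXiv:1801.04987.

\bibitem[Blum et~al.(1973)]{bfprt73}
Blum, M., R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan (1973).
Time bounds for selection.
{\em J. Comput. System Sci.}~{\em 7}, 448--461.

\bibitem[Brewer et~al.(2024)]{bbw24}
Brewer, B., G.~S. Brodal, and H.~Wang (2024).
Dynamic convex hulls for simple paths.
In {\em Proc. 40th International Symposium on Computational Geometry}. arXiv:2403.05697.

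\bibitem[Davies and Kovac(2001)]{dk01}
Davies, P.~L. and A.~Kovac (2001).
Local extremes, runs, strings and multiresolution.
{\em Ann. Statist.}~{\em 29}, 1--65.

\bibitem[D\"umbgen and Kovac(2009)]{dk09}
D\"umbgen, L. and A.~Kovac (2009).
Extensions of smoothing via taut strings.
{\em Electron. J. Stat.}~{\em 3}, 41--75.

\bibitem[Hershberger and Snoeyink(1998)]{hs98}
Hershberger, J. and J.~Snoeyink (1998).
Cartographic line simplification and polygon CSG formul\ae\ in $O(n\log^*n)$ time.
{\em Comput. Geom.}~{\em 11}, 175--185.

\bibitem[Hoefling(2010)]{h10}
Hoefling, H. (2010).
A path algorithm for the fused lasso signal approximator.
{\em J. Comput. Graph. Statist.}~{\em 19}, 984--1006.

\bibitem[Johnson(2013)]{j13}
Johnson, N.~A. (2013).
A dynamic programming algorithm for the fused lasso and $L_0$-segmentation.
{\em J. Comput. Graph. Statist.}~{\em 22}, 246--260.

\bibitem[Kirkpatrick and Seidel(1986)]{ks86}
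Kirkpatrick, D.~G. and R.~Seidel (1986).
The ultimate planar convex hull algorithm?
{\em SIAM J. Comput.}~{\em 15}, 287--299.

\bibitem[Matsuda and Miyatake(2021)]{mm21}
Matsuda, T. and Y.~Miyatake (2021).
Piecewise monotone estimation in one-parameter exponential family.
arXiv preprint.

\bibitem[Megiddo(1979)]{m79}
Megiddo, N. (1979).
Combinatorial optimization with rational objective functions.
{\em Math. Oper. Res.}~{\em 4}, 414--424.

\bibitem[Minami(2020)]{m20}
Minami, K. (2020).
Estimating piecewise monotone signals.
{\em Electron. J. Stat.}~{\em 14}, 1508--1576.

\bibitem[Overmars and van Leeuwen(1981)]{ovl81}
Overmars, M.~H. and J.~van Leeuwen (1981).
Maintenance of configurations in the plane.
{\em J. Comput. System Sci.}~{\em 23}, 166--204.

\bibitem[Pastukhov(2026)]{p26}
Pastukhov, V. (2026).
A generalized lasso formulation of weighted and regularized (nearly-)isotonic regression on graphs.
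arXiv:2611.04018.

\bibitem[Robertson et~al.(1988)]{rwd88}
Robertson, T., F.~T. Wright, and R.~L. Dykstra (1988).
{\em Order Restricted Statistical Inference}.
Wiley.

\bibitem[Tibshirani et~al.(2011)]{tht11}
Tibshirani, R.~J., H.~Hoefling, and R.~Tibshirani (2011).
Nearly-isotonic regression.
{\em Technometrics}~{\em 53}, 54--61.

\bibitem[Tibshirani and Taylor(2011)]{tt11}
Tibshirani, R.~J. and J.~Taylor (2011).
The solution path of the generalized lasso.
{\em Ann. Statist.}~{\em 39}, 1335--1371.

\bibitem[Yu et~al.(2023)]{ycl23}
Yu, Z., X.~Chen, and X.~Li (2023).
A dynamic programming approach for generalized nearly isotonic optimization.
{\em Math. Program. Comput.}~{\em 15}, 195--225.

\end{thebibliography}

\appendix

\section{Background}\label{app:background}
Lower hulls are upper hulls of the points $(W_i,-S_i)$, so we discuss only upper hulls in this appendix and the next.

\subsection{Vertices and edges}
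Let $U(r)$ be the vertex set of the upper hull of a range $r$.
If $r$ covers $g$, let $e_g(r)$ be the edge of this hull that covers $g$.
An index $k\in r$ is a vertex if and only if some nonvertical line through $P_k$ has all other points of $r$ strictly below it.
We use three elementary facts.
\begin{itemize}
	\item[(H1)] If $k\in U(r)$ and $k\in r'\subset r$, then $k\in U(r')$.
	\item[(H2)] If $k$ is an inner vertex of $[a,b]$, then $U([a,b])=U([a,k])\cup U([k,b])$.
	\item[(H3)] If $r'\subset r$ and $r'$ covers $g$, then $e_g(r')\subset e_g(r)$.
\end{itemize}
The characterization of vertices gives (H1).
For (H2), the restriction of the hull to either side of $k$ is a concave majorant that interpolates data points of that side, so it is the least one.
For (H3), each end of $e_g(r)$ either lies outside $r'$ or is a vertex of $r'$ by (H1).

\subsection{Bridges}
The next lemma combines standard techniques: the tree of bridges of \cite{ovl81}, the slope test of \cite{ks86}, and the parametric search of \cite{m79}.
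We include a proof because we need a cost that does not involve $n$.

\begin{lemma}\label{lem:static}
	After $O(n)$ preprocessing, the following holds.
	If $Q\subset r$ are ranges covering $g$ and $e_g(Q)$ is known, then $e_g(r)$ can be computed in time $O(\log^4(2+|r|-|e_g(Q)|))$.
\end{lemma}
\begin{proof}
	Let $I$ and $J$ be nonempty intervals of indices with $\max I<\min J$, containing $N$ indices in total.
	Their \emph{bridge} is the edge of the upper hull of $\{P_i:i\in I\cup J\}$ that goes from $I$ to $J$.
	Put $F_I(t)=\max_{i\in I}(S_i-tW_i)$.
	The function $F_I-F_J$ is strictly increasing, and its zero is the slope $t^*$ of the bridge.
	The ends of the bridge are the leftmost maximizer in $F_I(t^*)$ and the rightmost maximizer in $F_J(t^*)$.

	A \emph{dyadic set} is a subset of $\{0,\dots,n\}$ of the form $\{j2^h,\dots,(j+1)2^h-1\}$.
	Suppose that, for every dyadic subset of $I$ or $J$ with $h\ge1$, we have stored the slope $\sigma$ of the bridge between its two halves.
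	By the previous paragraph, the leftmost maximizer of $S_i-tW_i$ over this set lies in its left half if and only if $t\ge\sigma$.
	The rightmost maximizer does so if and only if $t>\sigma$.
	Either maximizer is thus found by a descent that makes $h$ comparisons of $t$ with stored slopes.

	By repeatedly halving their ends, we decompose $I$ and $J$ into $O(\log N)$ dyadic sets in $O(\log N)$ time.
	Hence, for any given $t$, we can evaluate $F_I(t)-F_J(t)$, and so compare $t$ with $t^*$, in $O(\log^2N)$ time.
	Now run the descents at the unknown value $t^*$, seeking leftmost maximizers in the dyadic sets of $I$ and rightmost maximizers in those of $J$.
	Each of the $O(\log^2N)$ comparisons is answered by the test just described.
	We obtain $O(\log N)$ points that include both ends of the bridge.
	The bridge of these points is the same, and it is found by brute force in $O(\log^3N)$ time.
	The total is $O(\log^4N)$.

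	We compute the stored slopes by this procedure in increasing order of $h$.
	This takes time $\sum_{h\ge1}(n+1)2^{-h}O(h^4)=O(n)$.

	Finally, let $r=[a,b]$ and $e_g(Q)=[u,v]$.
	The points strictly between $u$ and $v$ lie on or below the segment $P_uP_v$, so removing them does not change the upper hull of $r$.
	Thus $e_g(r)$ is the bridge of $\{a,\dots,u\}$ and $\{v,\dots,b\}$.
	These sets contain $2+|r|-|e_g(Q)|$ indices.
\end{proof}

\section{Proof of Lemma 1}\label{app:hull}
\subsection{Tracking one edge}
We first follow the edge that covers a fixed observation $g$ while the range shrinks from both sides.
In this subsection we write $e=e_g$.

\begin{lemma}\label{lem:track}
	Assume the preprocessing of Lemma~\ref{lem:static}.
	Let $r_0,\dots,r_T$ be ranges covering $g$ such that $r_j\subsetneq e(r_{j-1})$ for $j\ge1$.
	Put
	\[
		\delta_j=|r_{j-1}|-|r_j|,\qquad B=\sqrt{|r_0|}+\sum_{j=1}^T\sqrt{\delta_j}.
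	\]
	Then each $e(r_j)$ can be computed before $r_{j+1}$ is revealed, in total time $O(B)$.
\end{lemma}

By Lemma~\ref{lem:static}, a step is cheap if we know the edge of a smaller range and that edge is almost as long as the current range.
We therefore compute such edges in advance, at all dyadic scales.
At each scale we look ahead only on a side that has moved recently.
This rule ensures that an edge far inside the current range cannot be used many times before the range itself shrinks by a comparable amount.

Write $r_j=[a_j,b_j]$.
A step $j\ge1$ is a \emph{left move} if $a_j>a_{j-1}$ and a \emph{right move} if $b_j<b_{j-1}$; it may be both.
Step $0$ counts as both.
Let $H$ be the least positive integer with $2^H\ge|r_0|$.

\begin{algo}[Tracker for $g$]\label{alg:track}
	\mbox{}
	\begin{itemize}
		\item Store ranges $Q_h=[Q_h^-,Q_h^+]$ and their edges $e(Q_h)$ for $h=1,\dots,H$, and the times of the latest left and right moves.
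		The range $Q_H=e(Q_H)=[g-1,g]$ never changes.
		\item At step $j=0,1,\dots,T$:
		\begin{itemize}
			\item Let $h_j$ be the least $h\ge1$ with $Q_h\subset r_j$. For $j=0$, let $h_0=H$.
			\item For $h=h_j-1,\dots,1$, \emph{reset} $Q_h$ as follows.
			Let $\alpha=2^h$ if some step in $(j-2^h,j]$ is a left move, and $\alpha=0$ otherwise.
			Define $\beta$ in the same way from the right moves.
			Set
			\[
				Q_h^-=\min(a_j+\alpha,\,Q_{h+1}^-),\qquad Q_h^+=\max(b_j-\beta,\,Q_{h+1}^+),
			\]
			and compute $e(Q_h)$ from $e(Q_{h+1})$ by Lemma~\ref{lem:static}.
			\item Compute $e(r_j)$ from $e(Q_1)$ by Lemma~\ref{lem:static} and return it.
		\end{itemize}
	\end{itemize}
\end{algo}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
	At the end of step $j$ we have $r_j\supset Q_1\supset\dots\supset Q_H$.
	So every use of Lemma~\ref{lem:static} is valid, and the answers are correct.
	For each $h\le h_j$, step $j$ makes one call of that lemma that starts from $e(Q_h)$, which we call a \emph{level-$h$ call}.
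	Its cost is $O(\log^4(2+\Delta_{j,h}))$, where
	\[
		\Delta_{j,h}=|r_j|-|e(Q_h)|
	\]
	and $Q_h$ is taken at the end of step $j$.
	The other work in step $j$ is $O(h_j)$, so it suffices to bound the cost of the calls.

	Since $\delta_j\ge1$, we have $T+1\le B$.
	By subadditivity of the square root, we also have the following fact.
	\begin{itemize}
		\item[($*$)] A family of disjoint subsets of $\{1,\dots,T\}$, on each of which the $\delta_j$ sum to at least $D$, has at most $D^{-1/2}\sum_j\sqrt{\delta_j}$ members.
	\end{itemize}

	\emph{Claim 1. The number of level-$h$ calls is $O(2^{-h/2}B)$.}

	Fix $h<H$ and consider a step $j\ge1$ with $h_j=h+1$.
	Let $i<j$ be the last earlier step that reset $Q_h$.
	Since step $j$ also resets $Q_h$, the intervals $(i,j]$ are disjoint for different such $j$.
	The range $Q_{h+1}$ has not changed since the end of step $i$, because resetting it also resets $Q_h$.
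	At the start of step $j$ we have $Q_{h+1}\subset r_j$ and $Q_h\not\subset r_j$.
	Suppose that the inclusion fails on the left, so that $Q_h^-<a_j\le Q_{h+1}^-$; the right side is symmetric.
	Then $Q_h^-=a_i+\alpha$, with the value of $\alpha$ used at step $i$.

	If $\alpha=2^h$, then $\delta_{i+1}+\dots+\delta_j\ge a_j-a_i>2^h$.
	By ($*$), this occurs for at most $2^{-h/2}B$ steps $j$, counting both sides.

	If $\alpha=0$, no step in $(i-2^h,i]$ is a left move.
	Moreover, $Q_h\subset r_{j-1}$ gives $a_{j-1}=a_i<a_j$.
	Thus $j$ is a left move, and the preceding left move was more than $2^h$ steps earlier.
	This occurs at most $2^{-h}T$ times on each side.

	Therefore at most $3\cdot2^{-h/2}B$ steps $j\ge1$ have $h_j=h+1$.
	A level-$h$ call is made exactly when $h_j\ge h$.
	For $h\ge2$, summing a geometric series and adding step $0$ gives $1+O(2^{-h/2}B)$ calls.
	The first term is absorbed, since $2^h\le2^H\le2|r_0|\le2B^2$.
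	For $h=1$ there are $T+1\le B$ calls.
	This proves Claim~1.

	\emph{Claim 2. For $h<H$ and $D\ge1$, the number of steps $j$ with $\Delta_{j,h}\ge D$ is at most $7\cdot4^hB/\sqrt D$.}

	We may assume $D\le|r_0|$, as otherwise there are no such steps.
	Divide the steps into consecutive \emph{phases}: the phase that starts at step $f$ consists of all $j\ge f$ with $|r_f|-|r_j|<D$.
	From the start of one phase to the start of the next, the length drops by at least $D$.
	By ($*$) and $D\le|r_0|$, there are at most $B/\sqrt D$ phases.

	Fix a phase with last step $z$, and let $j<z$ be a step of this phase with $\Delta_{j,h}\ge D$.
	Let $Q=[Q^-,Q^+]$ be the range $Q_h$ at the end of step $j$, and let $i\le j$ be the step that set it.
	If $r_{z-1}\subset Q$, then (H3) gives
	\[
		r_z\subset e(r_{z-1})\subset e(Q).
	\]
	This would imply $|r_j|-|r_z|\ge\Delta_{j,h}\ge D$, which is impossible within a phase.
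	Hence $a_{z-1}<Q^-$ or $b_{z-1}>Q^+$.

	In the first case,
	\[
		a_i\le a_{z-1}<Q^-\le a_i+\alpha,
	\]
	so the value of $\alpha$ used at step $i$ was $2^h$.
	The last left move $i'\le i$ therefore satisfies
	\[
		i-i'<2^h,\qquad a_{i'}=a_i\in(a_{z-1}-2^h,\,a_{z-1}].
	\]
	Different left moves have different left ends, so the phase admits at most $2^h$ choices of $i'$.
	Next, $Q\subset r_j$, and every step shortens the range.
	Hence
	\[
		j-i\le|r_i|-|r_j|\le|r_i|-|Q|\le2^{h+1}.
	\]
	Thus $0\le j-i'<3\cdot2^h$, and the first case accounts for at most $3\cdot4^h$ steps $j$ of the phase.
	The second case is symmetric.
	Including $z$, the phase contains at most $6\cdot4^h+1$ steps with $\Delta_{j,h}\ge D$.
	This proves Claim~2.

	We now add up the costs.
	By Claim~1, the calls with $\Delta_{j,h}<2^{8h}$ cost
	\[
		\sum_{h\ge1}O(h^42^{-h/2}B)=O(B).
	\]
	They include all level-$H$ calls, since $\Delta_{j,H}<|r_0|\le2^H$.
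	Every other call has $h<H$ and $2^p\le\Delta_{j,h}<2^{p+1}$ for an integer $p\ge8h$.
	By Claim~2 with $D=2^p$, these calls cost
	\[
		\sum_{p\ge8}\ \sum_{1\le h\le p/8}O(p^44^h2^{-p/2}B)=\sum_{p\ge8}O(p^42^{-p/4}B)=O(B).\qedhere
	\]
\end{proof}

\subsection{Maintaining all edges}
For $g\ge1$, let $2^{\nu(g)}$ be the largest power of two that divides $g$.
The \emph{anchor} of a range $r$ is the observation $g$ covered by $r$ with the largest $\nu(g)$.
It is unique, because between two integers with the same value of $\nu$ there is one with a larger value.
The range covers neither $g-2^{\nu(g)}$ nor $g+2^{\nu(g)}$, so
\begin{equation}\label{anchor}
	|r|<2^{\nu(g)+1}.
\end{equation}
Every subrange of $r$ that covers $g$ also has anchor $g$.
The anchor is found in $O(\nu(g)+1)$ time by repeatedly halving the ends of $r$.

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
	Let $V$ be the union of $U(r)$ over the current ranges $r$.
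	The ranges between consecutive elements of $V$ are the edges of the current hulls.
	By (H1), $V$ only grows.
	We record each edge at both of its ends, and we flag every dyadic set that meets $V$.
	When an index enters $V$, we flag the dyadic sets containing it in increasing order of size, stopping at the first one that is already flagged.
	There are $O(n)$ dyadic sets, so this takes $O(n)$ time overall.

	\emph{Queries.}
	The edge covering $g$ in a current range $[a,b]$ starts at the largest element of $V\cap\{a,\dots,g-1\}$ and ends at the smallest element of $V\cap\{g,\dots,b\}$.
	It is enough to find one of its ends.
	We decompose the shorter of these two intervals into dyadic sets, take the flagged set nearest to $g$, and descend in it along flags.
	This proves (b).

	\emph{Updates.}
	We maintain the following invariant: every current edge is the latest answer of a tracker for its anchor, and no other tracker has been started.
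	For $r=[a,b]$, define the procedure $\Build(r)$ as follows.
	If $a=b$, do nothing.
	Otherwise, find the anchor $g$ of $r$, start a tracker for $g$ with $r_0=r$, and record its answer $[u,v]=e_g(r)$ as an edge.
	Then call $\Build([a,u])$ and $\Build([v,b])$.
	By (H2), this records exactly the edges of the upper hull of $r$.
	We initialize the structure by the preprocessing of Lemma~\ref{lem:static} and by $\Build([0,n])$.

	To split a current range at $k$, we query the edge $[u,v]$ that covers $k$.
	By (b) and \eqref{small}, these queries cost $O(n)$ in total.
	If $k=v$, no edge changes, by (H2).
	Otherwise $u<k<v$.
	By (H1) and (H2), the only change is that $[u,v]$ is replaced by the edges of the hulls of $[u,k]$ and $[k,v]$.
	Exactly one of these two ranges, say $r$, covers the anchor $g$ of $[u,v]$.
	We pass $r$ to the tracker for $g$, which is allowed since $r\subsetneq[u,v]$, and we record its answer $e_g(r)$.
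	Then we call $\Build$ on the other of the two ranges and on the two parts of $r$ beside $e_g(r)$.
	These three ranges lie in $[u,v]$ and do not cover $g$, so no observation that they cover has a tracker yet.
	Hence the invariant is preserved, and at most one tracker is ever started for each observation.

	\emph{Cost of the updates.}
	The nontrivial calls of $\Build$ have distinct anchors.
	Finding the anchors therefore takes $\sum_{g\le n}O(\nu(g)+1)=O(n)$ time.
	Moreover, \eqref{anchor} gives
	\begin{equation}\label{budget}
		\sum_{\text{calls }\Build(r)}\sqrt{|r|}\le\sum_{g=1}^n2^{(\nu(g)+1)/2}\le\sum_{\nu\ge0}\frac{n}{2^\nu}\,2^{(\nu+1)/2}=O(n).
	\end{equation}
	Consider the quantity $B$ of one tracker.
	Its first range $r_0$ is the argument of the call of $\Build$ that started it.
	Its decrement $\delta_j$ is the total length of three ranges: the two parts of $r_{j-1}$ beside $e(r_{j-1})$, and the part of $e(r_{j-1})$ beside $r_j$.
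	Each of them is the argument of a call of $\Build$, and no call arises in this way from two different trackers or steps.
	By subadditivity of the square root, the sum of $B$ over all trackers is at most twice the left-hand side of \eqref{budget}.
	By Lemma~\ref{lem:track}, all trackers together take $O(n)$ time, and hence $O(n)$ space.
	This proves (a).
\end{proof}

\section{Proof of Proposition 2}\label{app:lower}
\begin{proof}
	We use the theorem of \cite{b83}: an algebraic computation tree that decides membership in a subset of $\mathbb R^N$ with $M$ connected components has depth at least $c\log M-c'N$, where $c,c'>0$ are absolute constants.

	Let $n=2N$.
	For $y\in(0,N]^N$, take the observations
	\[
		x_{2j-1}=3Nj+y_j,\qquad x_{2j}=3Nj-y_j\qquad(j=1,\dots,N).
	\]
	Condition \eqref{kkt} with $\xi_{2j}=0$ shows that the $j$th pair is fitted by $3Nj\pm(y_j-\lambda)_+$.
	So the knots are $y_1,\dots,y_N$, and
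	\begin{equation}\label{aicdiff}
		\frac{\AIC(\lambda)-\AIC(0)}{2}=\sum_{j=1}^N\min(\lambda,y_j)^2-\#\{j:y_j\le\lambda\}.
	\end{equation}

	Put $\gamma_k=\sum_{i=1}^k1/(N-i+1)$ and $\Gamma_k=\sum_{i=1}^k\gamma_i$.
	Then $0<\gamma_1<\dots<\gamma_N\le N$ and
	\begin{equation}\label{gamma}
		\Gamma_{k-1}+(N-k+1)\gamma_k=k\qquad(k=1,\dots,N).
	\end{equation}
	Let $\mathcal Y$ be the set of $y\in(0,N]^N$ such that $\lambda=0$ minimizes $\AIC$, $\sum_jy_j^2=\sum_k\gamma_k$ and $\sum_jy_j^4=\sum_k\gamma_k^2$.
	We claim that $\mathcal Y$ consists of the $N!$ permutations of $(\sqrt{\gamma_1},\dots,\sqrt{\gamma_N})$.
	For these points, \eqref{aicdiff} vanishes at every knot by \eqref{gamma}.
	It is nondecreasing on each interval that starts at $0$ or a knot and contains no further knot, so they belong to $\mathcal Y$.

	Conversely, let $y\in\mathcal Y$.
	Let $z_1\le\dots\le z_N$ be the ordered values of $y_j^2$, with partial sums $Z_k$.
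	Evaluating \eqref{aicdiff} at $\lambda=\sqrt{z_k}$ gives $Z_{k-1}+(N-k+1)z_k\ge k$, that is,
	\[
		Z_k\ge\frac{(N-k)Z_{k-1}+k}{N-k+1}.
	\]
	By \eqref{gamma}, the $\Gamma_k$ satisfy this recursion with equality, so $Z_k\ge\Gamma_k$ for all $k$ by induction.
	Since $Z_N=\Gamma_N$, summation by parts yields
	\[
		0=\sum_{k=1}^N(\gamma_k^2-z_k^2)=\sum_{k=1}^{N-1}(Z_k-\Gamma_k)(z_{k+1}-z_k+\gamma_{k+1}-\gamma_k).
	\]
	The second factor of each term is positive.
	Hence $Z_k=\Gamma_k$ for all $k$, which proves the claim.

	Membership in $\mathcal Y$ therefore requires $\Omega(N\log N)$ operations.
	Given the sorted knots, we can decide it in $O(N)$ further operations by comparing their squares with $\gamma_1,\dots,\gamma_N$.
	Given a minimizer of $\AIC$, we can decide it in $O(N)$ further operations by evaluating \eqref{aicdiff} there and checking the two sums.
	Thus both tasks require $\Omega(n\log n)$ operations.
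\end{proof}

\end{document}
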